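# HOW INEXACT CAN THE LOWER LEVEL BE? PRECISION BOUNDS FOR FIRST-ORDER BILEVEL OPTIMIZATION UNDER HÖLDER SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated first-order methods for nonconvex–strongly-convex bilevel optimization solve the lower-level problem to accuracy $\epsilon^2$ at every iteration in order to find an $\epsilon$-stationary point. We study how far this requirement can be relaxed. We assume that $\nabla^2_{xx}f$ is $\nu_f$-Hölder, $\nabla^3g$ is $\nu_g$-Hölder, all smoothness constants are one, upper-level gradients are exact, and lower-level gradients have adversarial errors of norm at most $\delta\le1$. First, the best attainable stationarity is $\Theta(\min\{\kappa,\kappa^2\delta^{(1+\nu_g)/(2+\nu_g)}\})$, where $\kappa$ is the condition number. Second, we determine up to a logarithm how many *exact* lower-level gradients are needed to go below this floor. The second result is for fixed $\kappa$, $\nu_f\le\nu_g$, and deterministic methods whose total number of calls is dimension-free. In the Lipschitz case, the answer is zero for $\delta\le c\epsilon^{3/2}$ and $\tilde\Theta(\delta^{1/6}\epsilon^{-7/4})$ for $\delta\ge C\epsilon^{3/2}$.

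## 1 INTRODUCTION

In nonconvex–strongly-convex bilevel optimization, one minimizes

$$\varphi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\qquad x\in\mathbb R^{d_x},\tag{1}$$

where $g(x,\cdot)$ is strongly convex. The hyper-gradient is $\nabla\varphi(x)=G(x,y^*(x))$, with

$$G:=\nabla_xf-\nabla^2_{xy}g\,[\nabla^2_{yy}g]^{-1}\nabla_yf.\tag{2}$$

A point $x$ is $\epsilon$-stationary if $\|\nabla\varphi(x)\|\le\epsilon$.

A first-order method must recover the second derivatives in (2) from gradients of $g$, which magnifies errors. The method RAGD-GS [1], designed for Hölder smoothness, multiplies a difference of two such gradients by a penalty parameter $\lambda\asymp\kappa^3/\epsilon$. Its Condition 1 therefore asks for every lower-level solution to accuracy $\epsilon^2/\kappa^3$. A gradient error of size $\delta$ can move $y^*$ by $\kappa\delta$, so this corresponds to $\delta\lesssim(\epsilon/\kappa^2)^2$, whatever the Hölder exponents are.

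This raises two questions: (i) how large an error can a first-order method tolerate, and (ii) when the error is larger, how often must the method pay for an accurate gradient?

### 1.1 Related Work

**Nonconvex optimization:** With a Lipschitz gradient and a $\nu$-Hölder Hessian, $\mathcal O(\epsilon^{-(4+3\nu)/(2+2\nu)})$ evaluations suffice [2]. Zhou [3] proved the matching deterministic lower bound for $\nu=1$. He placed long quadratic chains between nonconvex stages, within the zero-chain framework of [4], and we use this idea. Adil et al. [5] showed that approximate Hessians reduce the number of gradient calls. Theirs is the closest precedent for our upper bound below the floor. Our outer loop adapts the online-to-nonconvex conversion of [6] and its optimistic versions [7; 8].

**Bilevel optimization methods:** Fully first-order penalty methods are developed in [9; 10; 1]. Central differences appear in [11; 12], and higher-order differences in [13]. For exact oracles, [14] proves an $\Omega(\kappa^{9/4}\epsilon^{-7/4})$ lower bound. Lower bounds for unbiased stochastic oracles [15; 16; 17] hide a weak lower-level signal in the noise, and our instances borrow this idea. Unbiased noise can be averaged away, so those models have no floor. We know of no earlier tight bound on the number of exact gradients needed alongside a biased lower-level oracle.

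Table 1: Exact lower-level gradients needed by deterministic dimension-free methods, for fixed $\kappa$ and $\nu_f\le\nu_g$. Here $\Delta$ bounds the initial gap, $\delta_\epsilon=\epsilon^{(2+\nu_g)/(1+\nu_g)}$, and $\eta,\gamma$ are defined in (3).

| Error level | Hölder case | $\nu_f=\nu_g=1$ |
|---|---|---|
| $\delta\le c\,\delta_\epsilon$ | $0$ | $0$ |
| $\delta\ge C\delta_\epsilon$, $\eta\le\gamma$ | $\tilde\Theta\big(\Delta\,\delta^{\frac{\nu_g}{2+\nu_g}}\epsilon^{-2}\big)$ | does not occur |
| $\delta\ge C\delta_\epsilon$, $\eta\ge\gamma$ | $\tilde\Theta\big(\Delta\,\delta^{\frac{\nu_g}{4+2\nu_g}}\epsilon^{-\frac{4+3\nu_f}{2+2\nu_f}}\big)$ | $\tilde\Theta(\Delta\,\delta^{1/6}\epsilon^{-7/4})$ |

### 1.2 Our Contribution

We work in the class of [1], normalized as in Assumption 1, with exact upper-level gradients.

1. We find the noise floor up to absolute constants, for all Hölder exponents and for randomized methods. For small $\epsilon$, the tolerable error is $\Theta((\epsilon/\kappa^2)^{(2+\nu_g)/(1+\nu_g)})$. The precision required in [1] is therefore necessary exactly when $\nu_g=0$.
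2. For $\nu_f\le\nu_g$ and deterministic dimension-free methods, we prove the lower bounds of Table 1. A constant-factor increase of $\delta$ across the threshold raises the number of exact gradients from zero to $\Omega(\Delta\epsilon^{-(2+\nu_g)/(1+\nu_g)})$.
3. We match these bounds up to a logarithm for fixed $\kappa$, using polynomially many inexact gradients.

**Organization.** Section 2 fixes the model, and Section 3 describes the algorithm. Section 4 gives the hard instance and the main theorems, and Section 5 concludes. All proofs are in the appendix.

**Notation.** Norms are Euclidean or operator norms. A map $h$ is $(\nu,H)$-Hölder if $\|h(p)-h(q)\|\le H\|p-q\|^\nu$. From now on, $c$ and $C$ denote positive absolute constants. The symbol $\mathcal O_\kappa$ hides factors depending only on $\kappa$, and $\tilde{\mathcal O}$ also hides a factor $\log(2\Delta/(\epsilon\delta))$.

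## 2 PRELIMINARIES

Fix $\nu_f,\nu_g\in[0,1]$, $\kappa=1/\mu\ge8$, $\Delta\ge1$ and $0<\delta\le1$. We use Assumption 1 of [1] with unit smoothness constants and explicit bounds at the starting point.

**Assumption 1.**

i. *$\varphi(0)-\inf\varphi\le\Delta$ and $\|y^*(0)\|\le1$.*

ii. *$g\in C^3$ is $\mu$-strongly convex in $y$. The maps $\nabla g$ and $\nabla^2g$ are $1$-Lipschitz, and $\nabla^3g$ is $(\nu_g,1)$-Hölder.*

iii. *$f\in C^2$ is $1$-Lipschitz in $y$. The maps $\nabla f$, $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are $1$-Lipschitz, and $\nabla^2_{xx}f$ is $(\nu_f,1)$-Hölder.*

**Definition 1** (Oracles)**.** *An algorithm knows the parameters above and may make three kinds of calls at any point $(x,y)$:*

- *an **upper-level call** returns $f$ and $\nabla f$;*
- *a **coarse call** returns an arbitrary vector $\tilde\nabla g$ with $\|\tilde\nabla g-\nabla g\|\le\delta$;*
- *an **exact call** returns $g$ and $\nabla g$.*

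*Calls of the first two kinds are called **cheap**.*

Put $\nu=\min\{\nu_f,\nu_g\}$ and

$$s=\delta^{\frac1{2+\nu_g}},\qquad\tau=s^{1+\nu_g},\qquad\eta=s^{\nu_g},\qquad\gamma=\epsilon^{\frac{\nu}{1+\nu}}.\tag{3}$$

Coarse calls resolve $g$ down to length $s$. They determine gradients of $\varphi$ to accuracy about $\tau$ and curvature to accuracy about $\eta$. Our results are stated in terms of

$$\mathcal E=\min\{\kappa,\kappa^2\tau\},\qquad\mathcal Q=\frac{\Delta}{\epsilon^2}\min\{\eta,\sqrt{\eta\gamma}\}.\tag{4}$$

Assumption 1 is in force throughout Sections 2 and 3.

**Lemma 1.** *There are $L,H\ge1$, depending only on $\kappa$, such that:*

i. *$\nabla\varphi$ is $L$-Lipschitz and $\nabla^2\varphi$ is $(\nu,H)$-Hölder;*

ii. *$B(x):=\nabla^2\varphi(x)-\nabla^2_{xx}f(x,y^*(x))$ is $(\nu_g,H)$-Hölder;*

iii. *$y^*$ is $\kappa$-Lipschitz, and $\nabla^2_{xx}f$ is $1$-Lipschitz in $y$.*

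The usual Lipschitz bound for $G(x,\cdot)$ is $\mathcal O(\kappa^2)$, which would add a term $\kappa^3\delta$ to the floor. An argument in the style of Glaeser's inequality [18] removes this term.

**Lemma 2.** *The map $G(x,\cdot)$ is $5\kappa^{(2+\nu_g)/(1+\nu_g)}$-Lipschitz.*

## 3 ACCELERATED DESCENT WITH TWO LEVELS OF PRECISION

**Coarse Hyper-gradient.** We evaluate (2) by central differences of step $s$.

**Lemma 3.** *For any $x$, $\mathcal O(\kappa\log(\kappa(2+\|x\|)/\delta))$ cheap calls produce $\hat y$ and $\hat G$ with*

$$\|\hat y-y^*(x)\|\le2\kappa\delta,\qquad\|\hat G-\nabla\varphi(x)\|\le16\,\mathcal E.$$

Set $\sigma=\epsilon/200$, and call an estimate of $\nabla\varphi(x)$ *accurate* if its error is at most $\sigma$. An exact call is a coarse call for every $\delta$. By Lemma 3, an accurate estimate therefore costs logarithmically many exact calls.

**Anchored Hyper-gradient.** One accurate estimate improves the coarse estimates near it.

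**Lemma 4.** *Let $\Gamma_0=(32\kappa^2+6\kappa+2H)\eta$. Given an accurate estimate at $w$ and any $x$ with $\|x-w\|\le s$, logarithmically many cheap calls estimate $\nabla\varphi(x)$ with error at most $\sigma+\Gamma_0\|x-w\|$.*

**Outer Loop.** For a parameter $\Gamma>0$, let

$$r=\Big(\frac{\epsilon}{10H}\Big)^{\frac1{1+\nu}},\quad T=\Big\lceil\sqrt{50\Gamma r/\epsilon}\Big\rceil,\quad K=\Big\lceil\frac{5\Delta}{\epsilon r}\Big\rceil,\quad D=\frac rT.\tag{5}$$

Let $\mathbb B$ be the ball of radius $D$ about the origin, and let $\Pi$ be the projection onto it.

**Algorithm 1** Optimistic midpoint descent

```
x_0 ← 0, d_0 ← 0, e_0 ← 0
for k = 1, ..., KT do
    find (d_k, h_k) satisfying Condition A
    m_k ← x_{k-1} + d_k/2,   x_k ← x_{k-1} + d_k
    p_k ← accurate estimate of ∇φ(m_k),   e_k ← p_k − h_k
end for
Average the points m_k over each of the K epochs of T iterations
Output: the average whose accurate estimate has the smallest norm
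```

**Condition A.** *The step $d_k$ lies in $\mathbb B$, and*

$$\langle h_k+e_{k-1}+2\Gamma(d_k-d_{k-1}),\,d_k-u\rangle\le0\quad\text{for all }u\in\mathbb B,\tag{6}$$

$$\|h_k-\nabla\varphi(x_{k-1}+d_k/2)\|\le\Gamma\|d_k-d_{k-1}\|+11\sigma.\tag{7}$$

**Lemma 5.** *If Condition A holds at every iteration, Algorithm 1 outputs an $\epsilon$-stationary point.*

Cheap calls allow $\Gamma$ to be of order $\eta$ instead of order $L$.

**Lemma 6.** *Let $\epsilon\le\tau$ and $\Gamma=12\Gamma_0$. At each iteration, Condition A can be met using one accurate estimate and a number of cheap calls that is polynomial in $\Delta/\epsilon$ for fixed $\kappa$.*

## 4 COMPLEXITY ANALYSIS

### 4.1 Tools for Analysis

Cheap calls determine every value of $\varphi$ up to $2\kappa\delta$. The part of $\varphi$ hidden from the coarse oracle must therefore be uniformly tiny, yet it must obstruct a descent of total size $\Delta$. We achieve this with a row of switches $u_1,\dots,u_n\in\mathbb R$ joined by transmission lines $z_1,\dots,z_n\in\mathbb R^{3M}$. Only the energy of the lines is hidden, and it is capped. At any approximately stationary point, at most one line is active, so the cap is not reached.

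Fix $C^\infty$ functions $\chi,\psi,\Upsilon$ on $\mathbb R$ such that:

- $\chi(t)=t$ on $[-2,2]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-3,3]$, so that $|\chi|\le3$;
- $\psi=0$ on $(-\infty,2]$, $\psi=1$ on $[3,\infty)$, and $0\le\psi'\le2$;
- $\Upsilon'\le0$, $\Upsilon'(0)=0$, $\Upsilon'=-20$ on $(-\infty,-1]\cup[1,4]$, and $\Upsilon=0$ on $[5,\infty)$.

Let $A$ be $9M^2$ times the Laplacian of the path on $3M$ vertices. Let $a$ and $b$ be the unit-norm indicator vectors of the first and last $M$ vertices. Write $\psi_j=\psi(u_j)$, with $\psi_0=1$ and $\psi_{n+1}=0$. For $c_0=1/4000$ and $S\ge2$, define

$$W(u,z)=\frac{\|z\|^2}2+\sum_{j=1}^n\Big[\Upsilon(u_j)-(\psi_{j-1}-\psi_j)\chi(a^\top z_j)-\big(\psi_{j+1}+c_0\psi(20\,b^\top z_j)\big)\chi(u_j)\Big],$$

$$P(u,z)=18M^2S^2\,\chi\Big(\frac{\sum_jz_j^\top Az_j}{36M^2S^2}\Big),\qquad F=W+P.$$

Order the coordinates as $z_1,u_1,z_2,u_2,\dots,z_n,u_n$. Let $E_0$ be the span of the coordinates up to $z_{1,M}$. For $1\le j\le n$ and $1\le i\le M$, let $E_{(j-1)M+i}$ be the span of those up to $z_{j,M+i}$. Note that $u_n=0$ on $E_{nM}$.

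**Lemma 7.** *At every point of $E_k$ we have $\nabla W\in E_k$ and, if $k<nM$, also $\nabla P\in E_{k+1}$.*

**Lemma 8.** *If $u_n=0$, then $\|\nabla F(u,z)\|\ge c_0$.*

Next, we put $W$ in the upper level and $P$ in the lower level.

**Lemma 9.** *There are absolute constants $c_1,C_1$ with the following property. Suppose that*

$$C_1\epsilon^{\frac1{1+\nu_f}}\le R\le\frac s2,\qquad S=\frac sR,\qquad1\le M\le c_1\sqrt{\frac{\eta R}\epsilon},\qquad1\le n\le\frac{c_1\Delta}{\epsilon R}.$$

*Let $\alpha=2\epsilon R/c_0$ and, for $y\in\mathbb R$, define*

$$f(x,y)=\alpha W(x/R)+y,\qquad g(x,y)=\frac{y^2}4-\frac{\alpha s}2\,\chi(y/s)\,P(x/R).\tag{8}$$

*Then Assumption 1 holds, $\varphi(x)=\alpha F(x/R)$, and $\|\nabla g(x,y)-(0,y/2)\|\le\delta$ everywhere.*

### 4.2 Main Results

The first theorem answers question (i).

**Theorem 1.** *Let $\nu_f,\nu_g\in[0,1]$ and $\epsilon>0$.*

i. *Consider any randomized algorithm that makes only cheap calls. There is a problem satisfying Assumption 1, with $d_x=d_y=1$, and a coarse oracle for which the output is $\epsilon$-stationary with probability at most $36\epsilon/\mathcal E$. This oracle returns $\nabla_xg$ without error.*

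ii. *Under Assumption 1, if $\epsilon\ge3200\,\mathcal E$, a deterministic algorithm finds an $\epsilon$-stationary point using only cheap calls. For $\epsilon\le1$, it makes $\tilde{\mathcal O}(\Delta\epsilon^{-(4+3\nu)/(2+2\nu)})$ of them.*

**Remark 1.** *The penalty estimator of [1] can have error $\sqrt\delta$ for every $\lambda\ge4$, even with exact inner solutions. Take $f=\sin y$, $g=(y-x)^2/4$ and $x=1$. Then $y_\lambda^*=1-(2/\lambda)\cos y_\lambda^*$ lies in $[1/2,\,1-1/\lambda]$, so the bias $\cos y^*_\lambda-\cos1$ is at least $0.4/\lambda$. Opposite errors in the two evaluations of $\nabla_xg$ add $2\lambda\delta$, and $0.4/\lambda+2\lambda\delta\ge\sqrt\delta$.*

The next two theorems answer question (ii) for $\nu_f\le\nu_g$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $\nu_f\le\nu_g$ and $\epsilon\le c\tau$. Let $N$ be any integer. Suppose that a deterministic algorithm makes at most $N$ calls in every dimension, of which at most $c\mathcal Q$ are exact. Then it fails to output an $\epsilon$-stationary point for some coarse oracle and some problem satisfying Assumption 1, with $d_y=1$ and $d_x=N+\mathcal O(\mathcal Q)$.*

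**Theorem 3.** *Let Assumption 1 hold with any $\nu_f,\nu_g\in[0,1]$, and let $\epsilon\le\tau$. A deterministic algorithm finds an $\epsilon$-stationary point with $\tilde{\mathcal O}(\mathcal Q)$ exact calls. For fixed $\kappa$, its number of cheap calls is polynomial in $\Delta/\epsilon$ and independent of the dimensions.*

When $\nu_f=\nu_g=1$ and $\epsilon\le\tau$, we have $\eta=\delta^{1/3}\ge\gamma=\epsilon^{1/2}$, so $\mathcal Q=\Delta\delta^{1/6}\epsilon^{-7/4}$. This is of order $\Delta\epsilon^{-3/2}$ just above the threshold $\delta\asymp\epsilon^{3/2}$. It grows to the full accelerated count $\Delta\epsilon^{-7/4}$ at $\delta=1$.

## 5 CONCLUSION

The lower-level precision that a first-order method needs is governed by $\nu_g$ and does not depend on $\nu_f$. Once that precision is missed, deterministic dimension-free methods need polynomially many accurate gradients, at least when $\nu_f\le\nu_g$. In that case we found their number up to a logarithm for fixed $\kappa$. We leave open the optimal number of exact calls when $\nu_f>\nu_g$, its dependence on $\kappa$, and whether randomization can reduce it.

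# APPENDIX

## A PROOF OF LEMMAS IN SECTION 2

### A.1 Proof of Lemma 1

By the implicit function theorem, $y^*\in C^2$, and $Dy^*=-[\nabla^2_{yy}g]^{-1}\nabla^2_{yx}g$ has norm at most $\kappa$. With $J\xi=(\xi,Dy^*\xi)$, a second differentiation gives

$$\nabla^2\varphi[\xi,\xi]=\nabla^2f[J\xi,J\xi]-\big\langle[\nabla^2_{yy}g]^{-1}\nabla_yf,\ D^2(\nabla_yg)[J\xi,J\xi]\big\rangle.$$

Every factor is bounded by $\mathcal O_\kappa(1)$. As functions of $x$, the block $\nabla^2_{xx}f$ is $\nu_f$-Hölder, $D^2(\nabla_yg)$ is $\nu_g$-Hölder, and the other factors are Lipschitz, all with constants $\mathcal O_\kappa(1)$. A bounded Hölder map is also Hölder with any smaller exponent. This proves (i) and (ii).

Finally,

$$\nabla_xf(x,y)-\nabla_xf(x,y')=\int_0^1\nabla^2_{xy}f(x,y'+t(y-y'))(y-y')\,dt$$

is $\|y-y'\|$-Lipschitz in $x$. Differentiating in $x$ completes (iii). □

### A.2 Proof of Lemma 2

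Fix $(x,y)$ and a unit vector $e$, and let $Y(t)=\nabla^2_{yy}g(x,y+te)$. For any $v$, the function $q(t)=v^\top Y(t)v$ is nonnegative, and $q'$ is $(\nu_g,\|v\|^2)$-Hölder. Hence, for $t>0$,

$$0\le q(\pm t)\le q(0)\pm tq'(0)+\|v\|^2t^{1+\nu_g}.$$

Take $t=\mu^{1/(1+\nu_g)}$. Since $\mu\|v\|^2\le q(0)$, we obtain $|q'(0)|\le2\kappa^{1/(1+\nu_g)}q(0)$. Thus, at $t=0$,

$$\|Y^{-1/2}Y'Y^{-1/2}\|\le2\kappa^{\frac1{1+\nu_g}},\qquad\|(Y^{-1})'\|=\|Y^{-1}Y'Y^{-1}\|\le2\kappa^{\frac{2+\nu_g}{1+\nu_g}}.$$

In (2), the factors $\nabla^2_{xy}g$ and $\nabla_yf$ have norm at most one. The variations of $\nabla_xf$, $\nabla^2_{xy}g$ and $\nabla_yf$ add at most $1+2\kappa$ to the Lipschitz constant. □

## B PROOF OF LEMMAS IN SECTION 3

### B.1 Proof of Lemma 3

Iterate $y\leftarrow y-\tilde\nabla_yg(x,y)$ from $y=0$. The exact map is a $(1-\mu)$-contraction, so the errors accumulate to at most $\kappa\delta$. Also $\|y^*(x)\|\le1+\kappa\|x\|$. After $\lceil\kappa\log((1+\kappa\|x\|)/\delta)\rceil$ steps, we obtain the required $\hat y$.

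If $\kappa\tau>1/4$, return $\nabla_xf(x,\hat y)$. Its error is at most $\kappa+2\kappa\delta\le3\kappa\le12\mathcal E$.

Now let $\kappa\tau\le1/4$. Put $\mathcal D(0)=0$ and, with $\bar v=v/\|v\|$,

$$\mathcal D(v)=\frac{\|v\|}{2s}\big[\tilde\nabla g(x,\hat y+s\bar v)-\tilde\nabla g(x,\hat y-s\bar v)\big].$$

Expand $t\mapsto\nabla g(x,\hat y+t\bar v)$ to second order at zero. The quadratic terms cancel, and each remainder is at most $s^{2+\nu_g}/2$. Since $\delta/s=\tau$,

$$\|\mathcal D(v)-\nabla^2g(x,\hat y)(0,v)\|\le2\tau\|v\|.$$

Write $\mathcal D_x,\mathcal D_y$ for the two blocks of $\mathcal D$. Let $v^*=[\nabla^2_{yy}g]^{-1}\nabla_yf$ at $(x,\hat y)$, so that $\|v^*\|\le\kappa$. Starting from zero, iterate $v^+=v-\mathcal D_y(v)+\nabla_yf(x,\hat y)$. Then

$$\|v^+-v^*\|\le(1-\mu)\|v-v^*\|+2\tau\|v\|\le(1-\mu/2)\|v-v^*\|+2\kappa\tau.$$

After $\lceil2\kappa\log(1/\tau)\rceil$ steps, $\|v-v^*\|\le5\kappa^2\tau$, and hence $\|v\|\le3\kappa$. Return $\hat G=\nabla_xf(x,\hat y)-\mathcal D_x(v)$. It satisfies

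$$\|\hat G-G(x,\hat y)\|\le5\kappa^2\tau+6\kappa\tau\le6\kappa^2\tau.$$

By Lemma 2 and $\delta=\tau^{(2+\nu_g)/(1+\nu_g)}$,

$$\|G(x,\hat y)-\nabla\varphi(x)\|\le10\kappa(\kappa\tau)^{\frac{2+\nu_g}{1+\nu_g}}\le10\kappa^2\tau.\qquad\square$$

### B.2 Proof of Lemma 4

Assume $x\ne w$. Let $\hat y$ be given by Lemma 3 at $w$, and put $\phi=\varphi-f(\cdot,\hat y)$. By Lemma 1, on the ball of radius $s$ about $w$,

$$\|\nabla^2\phi-B(w)\|\le\kappa s+2\kappa\delta+Hs^{\nu_g}\le(3\kappa+H)\eta.$$

Let $t=\|x-w\|/s$ and $x'=w+(x-w)/t$. Integrating along the segments from $w$ to $x$ and to $x'$ gives

$$\big\|\nabla\phi(x)-\nabla\phi(w)-t\big(\nabla\phi(x')-\nabla\phi(w)\big)\big\|\le(6\kappa+2H)\eta\|x-w\|.$$

Lemma 3 and upper-level calls estimate $\nabla\phi(x')$ and $\nabla\phi(w)$ within $16\kappa^2\tau$ each. Since $t\tau=\eta\|x-w\|$, we obtain $\nabla\phi(x)-\nabla\phi(w)$ within $\Gamma_0\|x-w\|$. To this we add the accurate estimate at $w$ and the exactly known vector $\nabla_xf(x,\hat y)-\nabla_xf(w,\hat y)$. □

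### B.3 Proof of Lemma 5

Let $\xi_k=\|d_k-d_{k-1}\|\le2D$ and $\xi_0=0$. By (7), $\|e_k\|\le\Gamma\xi_k+12\sigma$. For $u\in\mathbb B$, define

$$\Phi_k=\Gamma\|d_k-u\|^2-\langle e_k,d_k-u\rangle+\tfrac\Gamma2\xi_k^2.$$

Then $-24D\sigma\le\Phi_k\le10\Gamma D^2+24D\sigma$. Substituting $h_k=p_k-e_k$ in (6) gives

$$\begin{aligned}\langle p_k,d_k-u\rangle&\le\langle e_k,d_k-u\rangle-\langle e_{k-1},d_{k-1}-u\rangle-\langle e_{k-1},d_k-d_{k-1}\rangle\\&\quad+\Gamma\big(\|d_{k-1}-u\|^2-\|d_k-u\|^2-\xi_k^2\big)\\&\le\Phi_{k-1}-\Phi_k+24D\sigma.\end{aligned}$$

The last step uses $\|e_{k-1}\|\xi_k\le\frac\Gamma2(\xi_{k-1}^2+\xi_k^2)+24D\sigma$. Summing over an epoch and replacing $p_k$ by $\nabla\varphi(m_k)$, we get

$$\sum_k\langle\nabla\varphi(m_k),d_k-u\rangle\le10\Gamma D^2+74\,TD\sigma.\tag{9}$$

Let $\bar m$ and $\bar p$ be the epoch averages of $m_k$ and $\nabla\varphi(m_k)$. Each $m_k$ is within $TD=r$ of $\bar m$. Taylor expansion about $m_k$ and about $\bar m$ gives, respectively,

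$$\varphi(x_k)-\varphi(x_{k-1})\le\langle\nabla\varphi(m_k),d_k\rangle+HD^{2+\nu},\qquad\|\nabla\varphi(\bar m)-\bar p\|\le Hr^{1+\nu}.$$

In (9), choose $u$ with $\langle\bar p,u\rangle=-D\|\bar p\|$. Summing over the $K$ epochs and dividing by $Kr$ yields

$$\frac1K\sum_{\text{epochs}}\|\nabla\varphi(\bar m)\|\le\frac\Delta{Kr}+\frac{10\Gamma r}{T^2}+2Hr^{1+\nu}+74\sigma\le\frac{3\epsilon}5+74\sigma.$$

Selecting the output by accurate estimates adds at most $2\sigma$, and $76\sigma<2\epsilon/5$. □

### B.4 Proof of Lemma 6

Take an accurate estimate at $w=x_{k-1}+d_{k-1}/2$, and define

$$\Psi(d)=2\varphi(x_{k-1}+d/2)+\langle e_{k-1},d\rangle+\Gamma\|d-d_{k-1}\|^2.$$

Its gradient is $L'$-Lipschitz, where $L'=L+2\Gamma\ge24\Gamma_0$. Since $\epsilon\le\tau\le1$, we have $D\le r\le\epsilon^{1/(1+\nu_g)}\le s$. For $d\in\mathbb B$, Lemma 4 therefore gives an estimate $v(d)$ of $\nabla\Psi(d)$ with error at most

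$$\rho(d):=\sigma+\Gamma_0\|d-d_{k-1}\|.$$

Starting at $d_{k-1}$, iterate $d^+=\Pi(d-v(d)/L')$ until $L'\|d^+-d\|\le4\rho(d)$. Every step before termination satisfies

$$\Psi(d^+)-\Psi(d)\le-\tfrac{L'}2\|d^+-d\|^2+\rho(d)\|d^+-d\|\le-4\sigma^2/L'.$$

All points involved have norm $\mathcal O(\Delta/\epsilon)$. Moreover, $\|\nabla\varphi(0)\|\le\sqrt{2L\Delta}$ and $\|e_{k-1}\|\le2\Gamma D+12\sigma$. Hence the oscillation of $\Psi$ on $\mathbb B$, and with it the number of steps, is polynomial in $\Delta/\epsilon$.

At termination, put $q=v(d)+L'(d^+-d)$. The projection property gives $\langle q,d^+-u\rangle\le0$ for all $u\in\mathbb B$. Also,

$$\|q-\nabla\Psi(d^+)\|\le\rho(d)+2L'\|d^+-d\|\le9\rho(d).$$

Furthermore, $\rho(d)\le\rho(d^+)+4\Gamma_0\rho(d)/L'$, which gives $\rho(d)\le\frac65\rho(d^+)$. Thus $\|q-\nabla\Psi(d^+)\|\le11\rho(d^+)$. The pair $d_k=d^+$ and $h_k=q-e_{k-1}-2\Gamma(d_k-d_{k-1})$ satisfies (6) and (7). □

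## C PROOF OF RESULTS IN SECTION 4

We first record the derivatives of $W$ and $P$, omitting terms that involve $z_{n+1}$ or $u_0$:

$$\begin{aligned}\partial_{u_j}W={}&\Upsilon'(u_j)+\psi'(u_j)\big[\chi(a^\top z_j)-\chi(a^\top z_{j+1})-\chi(u_{j-1})\big]\\&-\big(\psi_{j+1}+c_0\psi(20\,b^\top z_j)\big)\chi'(u_j),\end{aligned}\tag{10}$$

$$\nabla_{z_j}W=z_j-(\psi_{j-1}-\psi_j)\chi'(a^\top z_j)\,a-20c_0\,\psi'(20\,b^\top z_j)\chi(u_j)\,b,\tag{11}$$

$$\partial_{u_j}P=0,\qquad\nabla_{z_j}P=tAz_j,\qquad t=\chi'\Big(\frac{\sum_lz_l^\top Az_l}{36M^2S^2}\Big)\in[0,1].\tag{12}$$

### C.1 Proof of Lemma 7

Let the last coordinate of $E_k$ belong to $z_j$. At a point of $E_k$, we have $u_l=0$ and $b^\top z_l=0$ for $l\ge j$, and $z_l=0$ for $l>j$. Hence (10) vanishes for every index $l\ge j$, and (11) vanishes for every index $l>j$. For the index $j$, (11) is a combination of $z_j$ and $a$, both supported on coordinates of $E_k$. The claim for $P$ follows from (12), because $A$ is tridiagonal. □

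### C.2 Proof of Lemma 8

The nonzero eigenvalues of $A$ are $36M^2\sin^2(\pi i/(6M))$ for $1\le i<3M$, and they lie in $[4,36M^2]$. Both $a$ and $b$ have component $1/\sqrt3$ along the unit constant vector, which spans $\ker A$. Therefore

$$b^\top(I+A)^{-1}a\ge\tfrac13-\tfrac23\cdot\tfrac15=\tfrac15.\tag{13}$$

Suppose, for a contradiction, that $u_n=0$ and $\|\nabla F\|<c_0$.

*The switches.* If $u_j\in(-\infty,-1]\cup[1,4]$, then (10) is at most $-20+18$, which is impossible. Thus each switch is either *off*, with $|u_j|<1$, or *on*, with $u_j>4$. For a switch that is off, (10) gives

$$\partial_{u_j}F\le-\psi_{j+1}-c_0\psi(20\,b^\top z_j).\tag{14}$$

So the next switch, if there is one, is also off. Let $m$ be the first index that is off; it exists because $u_n=0$. Then $\psi_{j-1}-\psi_j$ equals one for $j=m$ and zero otherwise.

*The lines.* The last term in (11) has norm at most $120c_0$. Hence

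$$\big\|(I+tA)z_j-(\psi_{j-1}-\psi_j)\chi'(a^\top z_j)\,a\big\|\le121c_0<\tfrac1{30}.\tag{15}$$

For $j\ne m$, this gives $\|z_j\|<1/30$, so $\psi'(20\,b^\top z_j)=0$. Consequently $(I+tA)z_j=\nabla_{z_j}F$, and

$$\sum_{j\ne m}\|z_j\|^2\le\|\nabla F\|^2<c_0^2.$$

For $j=m$, (15) gives $\|z_m\|\le31/30$. Thus $\|z\|\le2\le S$, which implies $t=1$ and $\chi'(a^\top z_m)=1$.

*The active line.* Now (13) and (15) give $b^\top z_m\ge\frac15-\frac1{30}=\frac16$. Hence $\psi(20\,b^\top z_m)=1$, and (14) yields $\partial_{u_m}F\le-c_0$. This is the contradiction. □

### C.3 Proof of Lemma 9

We use the following fact twice. If $\|h\|\le\Lambda$ and $h$ is $(\Lambda/l)$-Lipschitz, then $h$ is $(\theta,2\Lambda l^{-\theta})$-Hölder for every $\theta\in[0,1]$.

*Upper level.* The function $W-\|z\|^2/2$ depends only on the orthonormal coordinates $u_j$, $a^\top z_j$ and $b^\top z_j$. Each summand involves at most five of them, each coordinate occurs in at most three summands, and the second and third partial derivatives are bounded. Hence $\|\nabla^2W\|,\|\nabla^3W\|\le C$, uniformly in $n$ and $M$.

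It follows that $\|\nabla^2f\|\le C\epsilon/R$ and that $\nabla^2f$ is $(\nu_f,C\epsilon/R^{1+\nu_f})$-Hölder. Since $R\le1$, both constants are at most one for large $C_1$. The other conditions on $f$ hold because $\partial_yf=1$.

*Lower level.* Let $\Xi(v)=\chi(\|v\|^2)$. It is constant outside a fixed ball, so its derivatives of order at most four are bounded independently of the dimension. Let $V$ map $(u,z)$ to $(A^{1/2}z_j/(6M))_j$, so that $\|V\|\le1$. Using $\delta=\eta s^2$, we can write

$$\alpha P(x/R)=\beta\delta\,\Xi(Vx/s),\qquad\beta=\frac{36M^2\epsilon}{c_0\eta R}\le\frac{36c_1^2}{c_0}.$$

Therefore $g-y^2/4=-\frac\beta2s^{3+\nu_g}\chi(y/s)\,\Xi(Vx/s)$. For small $c_1$, we have $\beta\le1/3$ and

$$\|\nabla^k(g-y^2/4)\|\le\tfrac14s^{3+\nu_g-k},\qquad k=1,2,3,4.$$

The case $k=1$ is the claimed gradient bound. The case $k=2$ gives $\partial_{yy}^2g\ge1/4\ge\mu$ and $\|\nabla^2g\|\le1$. The cases $k=3,4$ give the remaining conditions on $g$.

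*Hyper-objective.* The point $y=\alpha P(x/R)$ lies in $[0,s]$, where $\chi'(y/s)=1$. So $\partial_yg$ vanishes there, and this point is $y^*(x)$. Hence $\varphi(x)=\alpha F(x/R)$ and $y^*(0)=0$. Finally, $F(0)=n\Upsilon(0)$ and $F\ge-9n$. The initial gap is thus at most $Cn\epsilon R\le\Delta$ for small $c_1$. □

### C.4 Proof of Theorem 1

**Part (i).** Let $\tau_0=\min\{\tau,\mu\}$ and $s_0=\tau_0^{1/(1+\nu_g)}\le s$, so that $\mathcal E=\kappa^2\tau_0$. For $\theta\in[0,2\pi)$, define

$$f(x,y)=y-\frac{\kappa x}4,\qquad g_\theta(x,y)=\mu y^2-\frac{xy}2+\frac{s_0^{3+\nu_g}}4\cos\Big(\frac y{s_0}+\theta\Big).$$

The $k$-th derivative of the cosine term is at most $s_0^{3+\nu_g-k}/4$ in absolute value. Thus $\partial_{yy}^2g_\theta\in[7\mu/4,9\mu/4]$, and parts (ii) and (iii) of Assumption 1 hold. The same bound shows that $\nabla(\mu y^2-xy/2)$ is a valid coarse answer, with an exact $x$-component. With this oracle, the output is independent of $\theta$.

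Put $\omega=y^*(x)/s_0+\theta$ and $\beta=\kappa\tau_0/8\le1/8$. The equation $\partial_yg_\theta=0$ gives

$$\omega-\beta\sin\omega=\frac{\kappa x}{4s_0}+\theta,\qquad\varphi(x)=\beta s_0\sin\omega.$$

So $|\varphi|\le1/8$ and $y^*(0)=\varphi(0)$, which verifies Assumption 1(i). Differentiating gives

$$|\varphi'(x)|=\frac{\mathcal E}{32}\cdot\frac{|\cos\omega|}{1-\beta\cos\omega}\ge\frac{\mathcal E}{36}|\cos\omega|.$$

Draw $\theta$ uniformly. For fixed $x$, the angle $\omega$ modulo $2\pi$ has density $(1-\beta\cos\omega)/(2\pi)$. By symmetry,

$$\Pr(|\cos\omega|\le t)=\tfrac2\pi\arcsin t\le t\qquad(0\le t\le1).$$

The success probability, averaged over $\theta$, is therefore at most $36\epsilon/\mathcal E$. The same bound then holds for some fixed $\theta$.

**Part (ii).** Since $16\mathcal E\le\sigma$, Lemma 3 gives accurate estimates from cheap calls. Run Algorithm 1 with $\Gamma=L$. Let $h_k$ be an accurate estimate at $x_{k-1}+d_{k-1}/2$, and set

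$$d_k=\Pi\big(d_{k-1}-(h_k+e_{k-1})/(2\Gamma)\big).$$

The projection gives (6), and Lipschitz continuity of $\nabla\varphi$ gives (7). Hence Lemma 5 applies. For $\epsilon\le1$, (5) gives $KT=\mathcal O_\kappa(\Delta\epsilon^{-(4+3\nu)/(2+2\nu)})$. All estimates are taken at points of norm $\mathcal O(\Delta/\epsilon)$, so each costs $\tilde{\mathcal O}(1)$ calls. □

### C.5 Proof of Theorem 2

*Parameters.* Let $C_2=\max\{C_1,c_1^{-2}\}$, and set

$$R=C_2\max\Big\{\epsilon^{\frac1{1+\nu_f}},\frac\epsilon\eta\Big\},\qquad M=\Big\lfloor c_1\sqrt{\eta R/\epsilon}\Big\rfloor,\qquad n=\Big\lfloor\frac{c_1\Delta}{\epsilon R}\Big\rfloor.$$

Then $M\ge1$. The hypotheses $\epsilon\le c\tau$ and $\nu_f\le\nu_g$ give

$$\epsilon/\eta\le cs,\qquad\epsilon^{\frac1{1+\nu_f}}\le\epsilon^{\frac1{1+\nu_g}}\le\sqrt c\,s.$$

For small $c$, it follows that $R\le s/2$ and $n\ge1$, so Lemma 9 applies. Since $\epsilon/R=\min\{\gamma,\eta\}/C_2$,

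$$nM=\Theta\Big(\frac\Delta{\epsilon^2}\sqrt{\frac{\eta\epsilon}R}\Big)=\Theta(\mathcal Q).$$

Decrease $c$ if necessary so that $c\mathcal Q\le nM$.

*Resisting oracle.* We adapt the rotation argument of [4]. Let $d=n(3M+1)$ and $d_x=d+N+1$. In (8), replace $x$ by $U^\top x$, where $U\in\mathbb R^{d_x\times d}$ has orthonormal columns. This preserves Assumption 1. Answer every coarse call by $(0,y/2)$, which is valid for every $U$.

We choose $U$ during the run. After $k$ exact calls, only the columns belonging to $E_k$ have been fixed. Each later column will be chosen orthogonal to all earlier columns and to the $x$-parts of all queries made before it is fixed. A query $(x,y)$ made at this stage therefore satisfies $U^\top x\in E_k$.

By Lemma 7, the answer to an upper-level call depends only on the columns already fixed. At an exact call, we first fix the new columns of $E_{k+1}$, orthogonally to the current query as well. By Lemma 7 again, the answer is then determined.

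When the algorithm outputs $\hat x$, we choose the remaining columns orthogonal to $\hat x$ too. The dimension $d_x$ leaves room for all these choices, and every answer agrees with the final $U$. At most $nM$ exact calls were made, so $U^\top\hat x\in E_{nM}$, and its coordinate $u_n$ is zero. Lemma 8 now gives

$$\|\nabla\varphi(\hat x)\|\ge\alpha c_0/R=2\epsilon.\qquad\square$$

### C.6 Proof of Theorem 3

*Case $\eta\ge\gamma$.* Run Algorithm 1 with $\Gamma=12\Gamma_0$, using Lemma 6. The output is $\epsilon$-stationary by Lemma 5. Up to factors depending on $\kappa$, we have $r\asymp\epsilon/\gamma$ and $\Gamma\asymp\eta$. The number of accurate estimates is therefore at most

$$3KT=\mathcal O_\kappa\Big(\frac{\Delta\gamma}{\epsilon^2}\sqrt{\frac\eta\gamma}\Big)=\mathcal O_\kappa(\mathcal Q).$$

*Case $\eta<\gamma$.* Let $D'=\epsilon/(10\Gamma_0)$, which is at most $s$ because $\epsilon\le\tau$. Start from $x=0$ and keep an anchor $w$, initially zero, with an accurate estimate. Whenever $\|x-w\|>D'$, reset $w=x$ and compute a new accurate estimate. Lemma 4 then estimates $\nabla\varphi(x)$ within $\sigma+\epsilon/10\le\epsilon/8$ at every iterate.

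If the estimate has norm at most $3\epsilon/4$, stop, since $x$ is then $\epsilon$-stationary. Otherwise, move a distance $l=\epsilon/(2L)$ in the direction opposite to the estimate. This decreases $\varphi$ by at least

$$l\Big(\frac{3\epsilon}4-\frac\epsilon8\Big)-\frac{Ll^2}2=\frac{3\epsilon l}8.$$

The path therefore has length at most $3\Delta/\epsilon$ and consists of $\mathcal O_\kappa(\Delta/\epsilon^2)$ steps. The number of anchors is at most

$$1+\frac{3\Delta}{\epsilon D'}=\mathcal O_\kappa\Big(\frac{\Delta\eta}{\epsilon^2}\Big)=\mathcal O_\kappa(\mathcal Q).$$

In both cases, all estimates are taken at points of norm $\mathcal O(\Delta/\epsilon)$. By Lemma 3, each accurate estimate costs $\tilde{\mathcal O}(1)$ exact calls. Lemmas 4 and 6 bound the cheap calls by a polynomial in $\Delta/\epsilon$. □
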